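# Exact sparsity thresholds for the oracle property under a class of convex loss functions

Claude

*Autonomous unpublished manuscript*

Jiang and Zhang (2013) proved the oracle property of the weighted $L_1$ penalized Bregman divergence estimator when the number $s$ of relevant variables satisfies $s^5/n\to0$. We determine how far this condition can be relaxed for each smooth convex loss, link and response family. The covariates and the linear predictor are bounded, and the relevant Gram matrix is uniformly nonsingular. The response has a sub-exponential law determined by the predictor, and the weights and signal satisfy rate conditions. In the worst case over such designs, the sharp condition is $s=o(n^{1-1/(2k)})$ for an explicit index $k$, and every positive integer occurs as an index. The generic threshold is $n^{1/2}$. A nonquadratic loss passes it exactly when the link is affine and the generalized Bartlett identity holds. The threshold is then $n^{3/4}$, with one exception: under the Poisson deviance, it rises with the number of cumulants that the response shares with a Feller branching diffusion. If all cumulants agree, every sparsity $n^{1-\varepsilon}$ is allowed.

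Keywords and phrases: Bartlett identity, Bregman divergence, Feller diffusion, Lower bound, Oracle property, Weighted $L_1$ penalty.

## 1. INTRODUCTION

A penalized estimator has the oracle property if it finds the relevant variables and estimates their coefficients with the classical normal limit. Zou (2006) obtained this property with a weighted $L_1$ penalty, and Zhang et al. (2010) extended it to Bregman divergences. For convex Bregman losses, Jiang and Zhang (2013) allowed nearly exponentially many irrelevant variables. Like Fan and Peng (2004), they required $s^5/n\to0$ for the number of relevant ones.

For generalized linear models, Fan and Lv (2011) reached $s=o(n^{1/3})$. Without a penalty, general normal approximations extend to dimensions near $n^{1/2}$ (Portnoy, 1988; He and Shao, 2000; Choudhury and Das, 2026). At that point a bias of order $s/n$ can match the standard error. Lin et al. (2024) exhibited this barrier for a broad class of Z-estimators, and reached dimensions near $n^{2/3}$ with a jackknife correction.

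However, a barrier for a class of losses leaves open what happens to each member. Least squares has no bias. The first-order bias in a generalized linear model also vanishes under the identity link (Cordeiro and McCullagh, 1991). It is therefore natural to ask which convex losses pass $n^{1/2}$ without any correction, and where each of them stops.

We answer this question under the conditions in Appendix A. Each loss, link and response family has an index $k$. For finite $k$, we prove the oracle property when $s=o(n^{1-1/(2k)})$, and construct designs on which it fails with $s$ at most an arbitrarily small multiple of $n^{1-1/(2k)}$. The indices above two come from an exact identity: the identity-link Poisson quasi-likelihood estimator is a harmonic function of the responses for Feller's diffusion, on every design. To our knowledge, the identity and the classification are new.

Section 2 gives the index, the matching bounds and a comparison with earlier results. Section 3 presents the identity, and Section 4 gives examples. Conditions and proofs are in the Appendix.

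## 2. SPARSITY THRESHOLDS UNDER CONVEX LOSS FUNCTIONS

### 2.1 Penalized Bregman divergence and its index

We observe $n$ independent copies of $(X,Y)$, where $X\in\mathbb R^p$. The first $s$ covariates are relevant. Write $Z=(1,X_1,\ldots,X_s)^T$ and $d=s+1$. A parameter $\beta$ consists of the coefficients $\beta^{(\mathrm I)}$ of $Z$ and the remaining coefficients $\beta^{(\mathrm{II})}$. The true parameter $\beta_0$ has $\beta_0^{(\mathrm{II})}=0$.

Given $X$, the response has law $P_\theta$, where $\theta=Z^T\beta_0^{(\mathrm I)}$ lies in an open interval $\mathcal I$. This law has mean $\mu(\theta)$, variance $V(\theta)$ and cumulants $\kappa_r(\theta)$. Here $\mu$ is the known inverse link.

A concave function $q$ generates the loss $Q(y,m)=-q(y)+q(m)+(y-m)q'(m)$. The estimator $\widehat\beta$ minimizes

$$\frac1n\sum_{i=1}^nQ\big(Y_i,\mu((1,X_i^T)\beta)\big)+\lambda\sum_{j=1}^pw_j|\beta_j|,\tag{1}$$

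where the weights $w_j\ge0$ may depend on the data. Put $\omega=-q''(\mu)\mu'$ and $a=\omega\mu'>0$. The derivative of the loss in $\theta$ is $\omega(\theta)\{\mu(\theta)-y\}$. Let

$$H=E\{a(\theta)ZZ^T\},\qquad \Omega=E\{\omega(\theta)^2V(\theta)ZZ^T\},\qquad W=\mathrm{diag}(0,w_1,\ldots,w_s),$$

and, for a unit vector $\mathbf c$,

$$T_n(\mathbf c)=\sqrt n\,\mathbf c^T\Omega^{-1/2}\big[H(\widehat\beta^{(\mathrm I)}-\beta_0^{(\mathrm I)})+\lambda W\mathrm{sign}(\beta_0^{(\mathrm I)})\big].$$

The *oracle property* means that $P(\widehat\beta^{(\mathrm{II})}=0)\to1$ and that $T_n(\mathbf c_n)\to N(0,1)$ in law for all deterministic unit vectors $\mathbf c_n$. By the Cramér–Wold device, this is the conclusion of Theorem 1 in Jiang and Zhang (2013).

**Definition.** The *index* $k$ is given by three cases, with all identities understood on $\mathcal I$.

(i) If $\mu$ is not affine, or neither $\omega$ nor $\omega V$ is constant, then $k=1$.

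(ii) If $\mu$ is affine and $\omega$ is constant, then $k=\infty$. This is least squares.

(iii) Suppose that $\mu$ is affine, $\omega V$ is constant and $\omega$ is not. After an affine change of $Y$ and a rescaling of (1), we may and do assume that $\mu(\theta)=\theta$ and $\omega=1/V$. If $V$ is not affine, then $k=2$. If $V$ is affine, then

$$k=\inf\{r\ge2:\kappa_{r+1}\not\equiv\kappa^*_{r+1}\},\qquad \kappa_r^*=\frac{r!}{2}\,V\Big(\frac{V'}2\Big)^{r-2},\qquad \inf\emptyset=\infty.\tag{2}$$

### 2.2 Oracle property and a matching lower bound

Let $\beta^O(y)$ be the local solution of the unpenalized oracle equation

$$\sum_iZ_i\,\omega(Z_i^T\beta)\{\mu(Z_i^T\beta)-y_i\}=0$$

that equals $\beta_0^{(\mathrm I)}$ at the noiseless data $y_i=\mu(\theta_i)$. It is smooth whenever the $Z_i$ span $\mathbb R^d$. Set $\Delta=\kappa_{k+1}$ for $k\le2$, and $\Delta=\kappa_{k+1}-\kappa^*_{k+1}$ for $3\le k<\infty$. With $\partial_i=\partial/\partial y_i$, define

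$$\mathcal B_n=\Big[\frac1{(k+1)!}\sum_i\Delta(\theta_i)\partial_i^{k+1}+\frac{1_{\{k=2\}}}8\Big\{\sum_iV(\theta_i)\partial_i^2\Big\}^2\Big]\beta^O,\tag{3}$$

evaluated at the noiseless data. Put $\mathcal B_n=0$ if $k=\infty$.

**Theorem 1.** *Assume Conditions 1–4 in Appendix A. Let $s=O(n^{1-1/(2k)})$ if $k<\infty$, and $s\le n^{1-\varepsilon}$ for some $\varepsilon>0$ if $k=\infty$.*

*(1) With probability tending to one, (1) has a unique minimizer, and its $p$ slopes have the same signs and zeros as the true slopes.*

*(2) For all deterministic unit vectors $\mathbf c_n$,*

$$T_n(\mathbf c_n)-\sqrt n\,\mathbf c_n^T\Omega^{-1/2}H\mathcal B_n\xrightarrow{\mathcal L}N(0,1).$$

*For finite $k$, moreover, $\|\Omega^{-1/2}H\mathcal B_n\|=O_P\{(s/n)^k\}$.*

*Hence the oracle property holds if $k<\infty$ and $s=o(n^{1-1/(2k)})$, or if $k=\infty$ and $s\le n^{1-\varepsilon}$.*

**Theorem 2.** *Fix a loss, link and response family that satisfy Conditions 1 and 2 and have index $k<\infty$. There is $c_0>0$ such that, for every $C_0>0$, some covariate distributions and coefficients satisfy Condition 3 with $s\le C_0n^{1-1/(2k)}$ and have the following properties.*

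*(1) Condition 4 holds whenever $\lambda w_j\le1/n$ for $j\le s$ and $\lambda w_j\ge1$ for $j>s$.*

*(2) There are deterministic unit vectors $\mathbf c_n$ such that, for all weights satisfying Condition 4 and all real $t$,*

$$\limsup_nP\{T_n(\mathbf c_n)\le t\}\le P\{N(0,1)\le t-c_0C_0^k\}.$$

Three comments help to interpret these results.

First, there is no logarithmic gap between the theorems. The failure in Theorem 2 concerns a single regression coefficient, and it occurs although the variables are selected correctly.

Second, under an affine link, constancy of $\omega V$ is the generalized Bartlett identity $q''(\mu)\propto-1/V$. Zhang et al. (2010) used this identity to characterize efficient losses. Here it also decides whether a nonquadratic loss can pass $n^{1/2}$.

Last, the lower bound concerns the estimator (1) in the worst case over designs. Particular designs, or corrected estimators, may do better. We take the weights as given and do not study their estimation.

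### 2.3 Comparison with previous results

Jiang and Zhang (2013) assumed that the slopes have bounded $L_1$ norm and that $\sqrt{n/s}\,\beta_{\min}\to\infty$, where $\beta_{\min}$ is the smallest absolute value of a nonzero slope. These two assumptions already force $s^3/n\to0$. We therefore bound the linear predictor directly and weaken the signal condition. For $s\ge1$ and $p\ge s+2$, their hypotheses imply our Conditions 1, 3 and 4 with $\mathcal I=\mathbb R$.

Our Condition 2, on the conditional law, is additional, and it is what gives the index a meaning. The proof of the oracle property for $s=o(n^{1/2})$ needs from it only the mean model, bounded conditional exponential moments and a conditional variance bounded below.

The exponent $1/2$ is familiar from Portnoy (1988) and Lin et al. (2024). For M-estimation with identically distributed additive errors, larger dimensions are possible (Mammen, 1989; Lei et al., 2018). In case (iii), by contrast, both the error law and the fitted weights vary with the mean. Exponents of the form $1-1/m$ also arise for estimators designed to remove successive bias terms; see Chang and Kuchibhotla (2026) and the references there. Our thresholds belong to an uncorrected estimator, and the two theorems identify every model in which the bias terms cancel by themselves on all designs.

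## 3. AN EXACT IDENTITY FOR THE POISSON DEVIANCE

When $V$ is affine and nonconstant, the loss with $\omega=1/V$ is the Poisson deviance, up to scale and an affine change of the response.

**Theorem 3.** *Let $V$ be affine, and fix vectors $z_i$ and offsets $o_i$. Put $m_i=o_i+z_i^T\beta$. Let $\beta(y)$ be a smooth local solution of $\sum_iz_i(m_i-y_i)/V(m_i)=0$ at which all $V(m_i)>0$ and $J=\sum_iz_iz_i^TV(y_i)/V(m_i)^2$ is invertible. Then*

$$\sum_iV(y_i)\,\partial_i^2\beta=0,\qquad \sum_iV(y_i)\,(\partial_i\beta)(\partial_i\beta)^T=J^{-1}.$$

Suppose that the responses start at their means and evolve independently by $dY_i=\sqrt{V(Y_i)}\,dB_i$, where the $B_i$ are Brownian motions. This is Feller's branching diffusion, and its cumulants of order $r\ge2$ at time one are the $\kappa^*_r$ in (2). By Theorem 3, the estimator is a local martingale as long as the solution stays regular. For these responses the nonlinear estimator is thus unbiased to every order, in the sense of Lemma 4. For other responses with the same variance, the first cumulant that differs determines the order of the bias.

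## 4. EXAMPLES

Table 1 evaluates the index in several models. For binary responses with the identity link, we restrict the predictor to $(1/4,3/4)$, where all three losses are convex.

*Table 1. Sparsity allowed by Theorem 1. The entries with finite $k$ are sharp.*

| Response | Link | Loss | $k$ | Sparsity |
|---|---|---|---|---|
| binary | logit | deviance or exponential | 1 | $o(n^{1/2})$ |
| binary | identity | exponential | 1 | $o(n^{1/2})$ |
| binary | identity | deviance | 2 | $o(n^{3/4})$ |
| binary | identity | quadratic | $\infty$ | $n^{1-\varepsilon}$ |
| Poisson | identity | Poisson deviance | 2 | $o(n^{3/4})$ |
| negative binomial, $V=2\theta$ | identity | Poisson deviance | 3 | $o(n^{5/6})$ |
| Poisson sum of exponentials | identity | Poisson deviance | $\infty$ | $n^{1-\varepsilon}$ |

When $V=2\theta$, we have $\kappa_r^*=r!\,\theta$. These are the cumulants of a sum of Poisson$(\theta)$ many standard exponentials, which is a scaled noncentral chi-squared variable with zero degrees of freedom (Siegel, 1979). The negative binomial law has $(\kappa_2,\kappa_3,\kappa_4)=(2,6,26)\theta$, so it first differs at order four.

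Every finite $k\ge2$ occurs. For $\theta\in(1,2)$, the Poisson sum of exponentials has a density bounded below on $[1,2]$. Add to it a small multiple of the Legendre polynomial of degree $k+1$ for that interval. This preserves the moments up to order $k$ and changes the next one.

## APPENDIX A. CONDITIONS

The loss, link and response family are fixed. The covariate distribution, coefficients and weights may depend on $n$. We write $\|\cdot\|$ for the Euclidean or operator norm.

**Condition 1.** On an open interval $\mathcal I_0\supseteq\mathcal I$, the function $\mu$ is $C^\infty$ with $\mu'\ne0$. On $\mu(\mathcal I_0)$, the function $q$ is $C^\infty$ with $q''<0$. For each $y$ in the range of $Y$, the map $\theta\mapsto Q(y,\mu(\theta))$ is convex on $\mathcal I_0$. The loss is $+\infty$ outside $\mathcal I_0$.

**Condition 2.** The conditional law of $Y$ given $X$ is $P_\theta$. Its cumulants are continuous on $\mathcal I$, and $V>0$. On each compact subinterval, $E_\theta e^{c|Y|}$ is bounded for some $c>0$.

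**Condition 3.** Uniformly in $n$, the norm $\|X\|_\infty$ is bounded, $\theta$ lies in a compact subinterval $\Theta$ of $\mathcal I$, and the eigenvalues of $E(ZZ^T)$ are bounded away from zero. Also $s\ge1$, $p\ge s+2$ and $\log(p-s)=o(n)$.

**Condition 4.** With $w_{\max}=\max_{j\le s}w_j$ and $w_{\min}=\min_{j>s}w_j$:

(a) $\lambda w_{\max}=O_P(n^{-1/2})$ and $\lambda w_{\max}=o_P\{(ns^3)^{-1/4}\}$;

(b) $\sqrt{\log(2s)/n}+\sqrt s\,\lambda w_{\max}=o_P(\beta_{\min})$;

(c) $\sqrt{\log(p-s)/n}+\min(1,\rho_n)\sqrt{s/n}=o_P(\lambda w_{\min})$.

Here $\rho_n$ is the correlation measure of Jiang and Zhang (2013). It is the supremum of the $L_2\to L_\infty$ norm of the (II, I) block of the Hessian of the average loss. The supremum is over parameters of finite loss with $\beta^{(\mathrm{II})}=0$ and $\|\beta-\beta_0\|\le\log(n)\sqrt{s/n}$.

## APPENDIX B. SOME TECHNICAL LEMMAS

In this appendix the design is fixed and $n$ is large. We are given $\theta_i\in\Theta$ and a matrix $\mathbf X$ with rows $x_i^T$, $x_i\in\mathbb R^d$, such that

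$$\sum_ia(\theta_i)x_ix_i^T=\mathbf I,\qquad\max_i\|x_i\|^2\le h\le n^{-c}.\tag{B.1}$$

Thus $\|\mathbf X\|\le C$ and $d\le Cnh$. A noise vector $\epsilon$ is *admissible* if its coordinates are independent and centered, with $Ee^{c|\epsilon_i|}\le C$. All bounds are uniform over such designs and noises. Products of vectors are taken coordinatewise.

Put $L=\log^2n$ and $\eta=L^{-2}$. The symbol $\lesssim$ hides a factor $CL^C$. We write $\xi\prec\alpha$, or $\xi=O_\prec(\alpha)$, if $(E\|\xi\|^m)^{1/m}\le C_{m,\varepsilon}n^\varepsilon\alpha$ for all $m\ge1$ and $\varepsilon>0$. This relation is preserved by products, expectations and maxima of polynomially many terms. An event is *negligible* if its probability is $O(n^{-A})$ for every $A$. Our variables have polynomially bounded moments, so negligible events may be discarded in $\prec$ bounds.

We use two published inequalities.

* For independent centered $d_1\times d_2$ matrices with $\|A_i\|\le R$, let $v=\max(\|\sum EA_iA_i^T\|,\|\sum EA_i^TA_i\|)$. Then $P(\|\sum A_i\|\ge t)\le(d_1+d_2)\exp\{-t^2/(2v+2Rt/3)\}$ (Tropp, 2012).
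* Let $T$ be a function of independent variables, and obtain $T_i$ by resampling the $i$th one. For $m\ge2$, $\|T-ET\|_{L^m}\le C_m\|\{\sum_i(T-T_i)^2\}^{1/2}\|_{L^m}$ (Boucheron et al., 2005).

The first inequality, after symmetrization and conditioning on $\epsilon$, shows that for deterministic $t\in\mathbb R^n$,

$$\|\mathbf X^T(t\epsilon)\|\prec\sqrt h\|t\|,\qquad\|\mathbf X^T\mathrm{diag}(t\epsilon)\mathbf X\|+\|\mathbf X\mathbf X^T(t\epsilon)\|_\infty\prec\sqrt h\|t\|_\infty.\tag{B.2}$$

At predictor $\theta_i+u$, the $i$th score is $\psi_i(u)=\phi_i(u)-\epsilon_i\omega_i(u)$, where

$$\omega_i(u)=\omega(\theta_i+u),\qquad\phi_i(u)=\omega_i(u)\{\mu(\theta_i+u)-\mu(\theta_i)\}.$$

We modify these functions outside $[-\eta,\eta]$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Keep the values at zero, and replace the derivatives by

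$$\chi(u/\eta)\,\omega_i'(u)\qquad\text{and}\qquad\chi(u/\eta)\,\phi_i'(u)+\{1-\chi(u/\eta)\}L^2.$$

From now on $\omega_i,\phi_i,\psi_i$ denote the modified functions. The function $\omega_i$, and each derivative of $\omega_i$ or $\phi_i$, is $\lesssim1$ on $\mathbb R$. If $|\epsilon_i|\le2L$, then

$$\psi_i'(u)\ge\psi_i'(g)-C/L\qquad\text{for all }u\in\mathbb R,\ |g|\le\eta.\tag{B.3}$$

Without an argument, $\omega,\omega',\omega''$ denote the vectors of values at $u=0$.

Let $M=\mathbf X^T\mathrm{diag}(\omega'\epsilon)\mathbf X$, and define the convex sets

$$G=\{\epsilon:\|\epsilon\|_\infty<2L,\ \|M\|<1/4\},\qquad G'=\{\epsilon:\|\epsilon\|_\infty\le L,\ \|M\|\le1/8\}.$$

The complement of $G'$ is negligible. For $\epsilon\in G$, (B.3) shows that $\Psi(\delta)=\sum_ix_i\psi_i(x_i^T\delta)$ has Jacobian at least $\mathbf I/2$ everywhere. Hence $\Psi$ is a bijection, and

$$\|\delta-\delta'\|\le2\|\Psi(\delta)-\Psi(\delta')\|.\tag{B.4}$$

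Let $\hat\delta(\epsilon)$ be its zero, which is smooth on $G$, and put $\hat\delta=0$ off $G$. Write

$$u=\mathbf X\hat\delta,\qquad J=\nabla\Psi(\hat\delta),\qquad\delta_1=-\Psi(0)=\mathbf X^T(\omega\epsilon),\qquad b=E\hat\delta.$$

On $G$ we have $\|\hat\delta\|\le2\|\delta_1\|$ and $\|J-\mathbf I\|\lesssim\|M\|+\|u\|_\infty$.

As in Lei et al. (2018), we study fluctuations about the mean through the sensitivity to each observation. The bias is found by Lindeberg replacement, in the interpolating form of Knowles and Yin (2017). The notation $\prec$ is also borrowed from random matrix theory.

### B.1 Lemma 1

For $\epsilon\in G'$ and $z\in[-L,L]^n$, let $\epsilon^i\in G$ be $\epsilon$ with its $i$th coordinate replaced by $z_i$. Let $D_0$ have columns $\hat\delta(\epsilon^i)-\hat\delta(\epsilon)$. For $r\ge1$, let $D_r=D_r(\epsilon,z)$ have columns $\partial_i^r\hat\delta(\epsilon^i)$. A superscript $\circ$ denotes the value at $\epsilon=z=0$. Write $\mathrm{col}$ and $\mathrm{row}$ for the largest column norm and row norm of a matrix.

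**Lemma 1.** *We have $\|D_0\|\lesssim1$, $\mathrm{col}(D_0)\lesssim\sqrt h$ and*

$$\|D_0-\mathbf X^T\mathrm{diag}(\omega)\mathrm{diag}(z-\epsilon)\|\lesssim h+\|M\|+\|u\|_\infty.$$

*For fixed $r\ge1$, we have $\|D_r\|\lesssim h^{r-1}$, $\mathrm{col}(D_r)\lesssim h^{r-1/2}$ and $\|D_r^\circ\|\le C_rh^{r-1}$.*

*Proof.* By the Cauchy–Schwarz inequality,

$$|\mathcal E_{ji}|\le|A_{ji}B_{ji}|\ \text{for all }i,j\quad\Longrightarrow\quad\|\mathcal E\|\le\mathrm{row}(A)\,\mathrm{col}(B).\tag{B.5}$$

The matrices $U_r=\mathbf XD_r$ satisfy

$$\mathrm{col}(U_r)\le C\,\mathrm{col}(D_r),\qquad|(U_r)_{ji}|\le\sqrt h\,\mathrm{col}(D_r),\qquad\mathrm{row}(U_r)\le\sqrt h\|D_r\|.\tag{B.6}$$

Since $\partial_i\hat\delta=J^{-1}x_i\omega_i(u_i)$ on $G$, integration gives $\mathrm{col}(D_0)\lesssim\sqrt h$. Subtracting the equations at $\epsilon^i$ and $\epsilon$ gives $JD_0=\mathbf X^T(\Lambda+\mathcal E)$, where $\Lambda$ is diagonal and

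$$\Lambda_{ii}=(z_i-\epsilon_i)\,\omega_i\big(u_i+(U_0)_{ii}\big),\qquad|\mathcal E_{ji}|\lesssim(U_0)_{ji}^2.$$

By (B.5) and (B.6), $\|\mathcal E\|\lesssim h\|D_0\|$. Thus $\|D_0\|\lesssim1+h\|D_0\|$, which forces $\|D_0\|\lesssim1$. The bound on $J-\mathbf I$ now gives the approximation of $D_0$.

For $r\ge1$, differentiate the equation $r$ times in $\epsilon_i$. With $e_i$ the $i$th coordinate vector, this gives $J(\epsilon^i)D_re_i=\mathbf X^TN_re_i$, where

$$(N_r)_{ji}=r\,1_{\{j=i\}}\,\partial_i^{r-1}\{\omega_i(u_i)\}-\sum_{\mathcal P}\psi_j^{(|\mathcal P|)}(u_j)\prod_{B\in\mathcal P}(U_{|B|})_{ji}.\tag{B.7}$$

Column $i$ is evaluated at $\epsilon^i$, and $\mathcal P$ runs over the partitions of $\{1,\ldots,r\}$ with at least two blocks.

Assume the bounds for all positive orders below $r$. By the chain rule and (B.6), the first term of (B.7) is a diagonal matrix with entries $\lesssim h^{r-1}$. Each product in the second term has column norms $\lesssim h^{r-1/2}$. Applying (B.5) to two of its factors shows that it has operator norm $\lesssim h^{r-1}$. Therefore

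$$\|N_r\|\lesssim h^{r-1},\qquad\mathrm{col}(D_r)\le2\,\mathrm{col}(\mathbf X^TN_r)\lesssim h^{r-1/2}.$$

Replacing each $J(\epsilon^i)$ by $J=J(\epsilon)$ gives

$$JD_r=\mathbf X^T(N_r-\mathcal E_r),\qquad|(\mathcal E_r)_{ji}|\lesssim\{|(U_0)_{ji}|+1_{\{j=i\}}\}|(U_r)_{ji}|.\tag{B.8}$$

By (B.5) and (B.6), $\|\mathcal E_r\|\lesssim h^r$. Hence $\|D_r\|\lesssim h^{r-1}$, which completes the induction. At $\epsilon=z=0$, all coefficients in (B.7) are bounded by constants and $\mathcal E_r=0$, so no power of $L$ arises. □

### B.2 Lemma 2

**Lemma 2.** *For admissible noise and deterministic unit vectors $v$, we have $v^T(\hat\delta-b)\prec1$. If $\|b\|\prec1$, then also*

$$\|u\|_\infty\prec\sqrt h,\qquad v^T(\hat\delta-\delta_1-b)\prec\sqrt h.$$

*Proof.* Let $z$ be an independent copy of $\epsilon$. Off a negligible event, the resampling differences of $v^T\hat\delta$ form the vector $D_0^Tv$. Lemma 1 and the inequality of Boucheron et al. give the first claim. Taking $v$ in the direction of $x_i$ gives $u_i-x_i^Tb\prec\sqrt h$, and hence the second claim. For the third, apply the same inequality to $v^T(\hat\delta-\delta_1)$, and use the approximation of $D_0$ together with $\|M\|\prec\sqrt h$. □

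### B.3 Lemma 3

**Lemma 3.** *Fix an integer $k\ge1$, and suppose that $\sqrt nh^k\le C$. Let two admissible noises $\epsilon,\epsilon^*$ have the same coordinatewise moments up to order $k$, and put $\Delta_i=E\epsilon_i^{k+1}-E(\epsilon_i^*)^{k+1}$. If $b^*=E\hat\delta(\epsilon^*)$ satisfies $\|b^*\|\prec1$, then*

$$b=b^*+\frac{D^\circ_{k+1}\Delta}{(k+1)!}+O_\prec(\sqrt h),\qquad\|D^\circ_{k+1}\Delta\|\le C\sqrt nh^k.$$

*Proof.* The last bound follows from Lemma 1. Let $\epsilon^{(t)}$ choose each coordinate independently, from $\epsilon$ with probability $t$ and otherwise from $\epsilon^*$. Put $b(t)=E\hat\delta(\epsilon^{(t)})$. Then $b'(t)$ is the sum over $i$ of the change in expectation when coordinate $i$ is redrawn from the first law rather than the second.

Expand in the redrawn coordinate about zero, to order $k+1$. For the vector $\zeta$ of redrawn values, the remainders sum to

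$$\int_0^1\frac{(1-y)^{k+1}}{(k+1)!}D_{k+2}(\epsilon^{(t)},y\zeta)\,\zeta^{k+2}\,dy.$$

Off a negligible event, this has norm $\lesssim\sqrt nh^{k+1}$. The Taylor coefficients are independent of $\zeta$, so the terms of order at most $k$ cancel. Thus

$$b'(t)=\frac{E\{1_{G'}D_{k+1}(\epsilon^{(t)},0)\}\Delta}{(k+1)!}+O_\prec(h).\tag{B.9}$$

It follows that $\|b(t)\|\prec1$ uniformly in $t$.

For the rest of the proof, write $\epsilon$ for $\epsilon^{(t)}$ and take $z=0$. By Lemmas 1 and 2, both $\|u\|_\infty$ and $\|J-\mathbf I\|$ are $\prec\sqrt h$, at $\epsilon$ and at every $\epsilon^i$. We show by induction that $\mathrm{col}(D_r-D_r^\circ)\prec h^r$.

In column $i$ of (B.7),

$$\psi_j^{(m)}(u_j)=\phi_j^{(m)}(0)-\epsilon_j\omega_j^{(m)}(0)+O_\prec(\sqrt h+1_{\{j=i\}}).$$

Replace the factors $U_m$ by $U_m^\circ$ one at a time. By the induction hypothesis, each difference gains a factor $\sqrt h$ in its column and entry bounds. In (B.5), use the difference as the column factor. This yields

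$$N_r-N_r^\circ=\Lambda+\Xi+\mathrm{diag}(\epsilon)A,$$

where:

* $\Lambda$ is diagonal, with entries $\prec h^{r-1/2}$;
* $\mathrm{col}(\Xi)\prec h^r$ and $\|\Xi\|\prec h^{r-1/2}$;
* $A_{ji}=\sum_{\mathcal P}\omega_j^{(|\mathcal P|)}(0)\prod_{B\in\mathcal P}(U^\circ_{|B|})_{ji}$ is deterministic, with $\mathrm{col}(A)\lesssim h^{r-1/2}$ and $\|A\|\lesssim h^{r-1}$.

Applying (B.2) to each column of $A$ gives $\mathrm{col}\{\mathbf X^T(N_r-N_r^\circ)\}\prec h^r$. Together with the bound on $J(\epsilon^i)-\mathbf I$, this closes the induction.

Applying (B.2) to $A\Delta$ gives $\|\mathbf X^T(N_r-N_r^\circ)\Delta\|\prec\sqrt nh^{r-1/2}$. By (B.8), the same bound holds for $(D_r-D_r^\circ)\Delta$. Take $r=k+1$ and integrate (B.9). □

### B.4 Lemma 4

**Lemma 4.** *In case (iii) with $V$ affine, there is an admissible noise $\epsilon^*$ with cumulants $\kappa_r^*(\theta_i)$, $r\ge2$, such that $\|E\hat\delta(\epsilon^*)\|=O(n^{-A})$ for every $A$.*

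*Proof.* Extend $V$ affinely. Let the $\xi_i$ be independent solutions of $d\xi_i=\sqrt{V(\theta_i+\xi_i)}\,dB_i$ with $\xi_i(0)=0$. The process $4V(\theta_i+\xi_i)/V'^2$ is a squared Bessel process of dimension zero, and is a martingale. Its Laplace transform (Revuz and Yor, 1999, Chapter XI) gives

$$\log Ee^{t\xi_i(1)}=\frac{V(\theta_i)t^2}{2-V't},\qquad|V't|<2.$$

So $\epsilon^*=\xi(1)$ is admissible and has the required cumulants.

Let $\tau$ be the smaller of one and the first time at which $\|\xi\|_\infty=L$, $\|M(\xi)\|=1/8$ or $\|u(\xi)\|_\infty=\eta/2$. Until $\tau$, the function $\hat\delta$ locally solves the unmodified equation. By Theorem 3 and Itô's formula, $\hat\delta(\xi(t\wedge\tau))$ is a bounded martingale starting at zero. Moreover, $u_i$ has quadratic variation $\int_0^\tau x_i^TJ^{-1}x_i\,dt\le2h$.

The exponential martingale inequality bounds the probability of the third kind of exit by $2n\exp\{-\eta^2/(16h)\}$. The other two are negligible by (B.2) and Doob's inequality for the submartingales $e^{c|\xi_i|}$ and $\|M(\xi)\|^m$. Hence $\{\tau<1\}$ is negligible. Since $E\hat\delta(\xi(\tau))=0$ and $\|\hat\delta\|\le C\sqrt nL$, the result follows. □

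### B.5 Lemma 5

In case (iii), put $K=\mathbf X\mathbf X^T$, $R=\mathrm{diag}\{V(\theta_i)\}-K$ and

$$\Gamma_i=\sum_jK_{ij}R_{ij}\big(\omega_i''\omega_j'K_{ij}+\tfrac12\omega_i'\omega_j''K_{jj}\big)-\omega_i'\sum_{j,l}\omega_j'\omega_l'K_{ij}K_{jl}\big(K_{jl}R_{il}+2K_{il}R_{jl}\big).$$

**Lemma 5.** *In case (iii), we have $\|\Gamma\|_\infty\le Ch^2$ and*

$$\mathbf X^T\Gamma=\tfrac18\Big\{\sum_iV(\theta_i)\partial_i^2\Big\}^2\hat\delta(0).\tag{B.10}$$

*The identity (B.10) does not require $h$ to be small. If $\sqrt nh^2\le C$ and $\epsilon_i\sim N(0,V(\theta_i))$ independently, then $b=\mathbf X^T\Gamma+O_\prec(\sqrt h)$.*

*Proof.* We have $|K_{ij}|\le h$ and $\sum_jK_{ij}^2\le Ch$. The symmetric matrices $(K_{jl}^2)$ and $(|K_{jl}R_{jl}|)$ have row sums, and hence norms, at most $Ch$. These facts bound $\Gamma$.

*The expansion.* Put $g=\mathbf X\delta_1$ and $r=\epsilon-g$. Because $\omega V=1$, these Gaussian vectors are independent, with covariances $K$ and $R$. Since $r=E(\epsilon\mid r)$, Jensen's inequality shows that (B.2) holds with $r$ in place of $\epsilon$. We apply it conditionally on $g$, noting that $\|g\|_\infty\prec\sqrt h$.

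Let $f_i=\omega_i(g_i)-\omega_i(0)$ and $f_i'=\omega_i'(g_i)$, and define

$$\gamma_0=\mathbf X^T(fr),\qquad v_0=\mathbf X\gamma_0,\qquad A=\mathbf X^T\mathrm{diag}(f'r-f)\mathbf X.$$

Then $\|\gamma_0\|\prec\sqrt nh$, $\|v_0\|_\infty\prec h$ and $\|A\|\prec\sqrt h$. Off a negligible event, $\Psi(\delta_1)=-\gamma_0$ and $\nabla\Psi(\delta_1)=\mathbf I-A$. With $\gamma=\hat\delta-\delta_1$ and $v=\mathbf X\gamma$, it follows that

$$\gamma=\gamma_0+A\gamma-\mathbf X^T\varrho,\qquad\varrho_i=\psi_i(g_i+v_i)-\psi_i(g_i)-\psi_i'(g_i)v_i.\tag{B.11}$$

Also $\Psi(\delta_1+\gamma_0)=-A\gamma_0+O_\prec(\sqrt nh^2)$. By (B.4), both $\gamma-\gamma_0$ and $e=v-v_0$ have norm $\prec\sqrt nh^{3/2}$.

Independence gives $E\gamma_0=0$ and $E(A\gamma_0)=\mathbf X^T\alpha$, where $\alpha_i=\sum_jK_{ij}R_{ij}E(f_i'f_j)$. By Taylor's formula, $\alpha_i$ equals the first sum in $\Gamma_i$ up to $O_\prec(h^{5/2})$.

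*A bound on $b$.* Put $\bar u=\mathbf Xb$. Lemma 2 gives $\|v-\bar u\|_\infty\prec\sqrt h$. There are two kinds of coordinates.

* If $|v_i-\bar u_i|\le|\bar u_i|$, then $0\le\bar u_iv_i\le2\bar u_i^2$. So (B.3) gives $\bar u_i\varrho_i\ge-C\bar u_i^2/L$.
* Otherwise $|v_i|\le2\|v-\bar u\|_\infty$, and $|\varrho_i|\lesssim v_{0i}^2+e_i^2\le O_\prec(h^2)+O_\prec(\sqrt h)|e_i|$. This part of $\varrho$ has norm $\prec\sqrt nh^2$.

Multiply (B.11) by $b^T$ and take expectations. Since $E\gamma=b$, we obtain

$$\|b\|^2\le C\|b\|^2/L+O_\prec(\sqrt nh^2)\|b\|.$$

Hence $\|b\|\prec\sqrt nh^2$, and in particular $\|b\|\prec1$.

*The leading term.* Lemma 2 now gives $\|v-\bar u\|_\infty\prec h$ and $\|v\|_\infty+\|e\|_\infty\prec\sqrt h$. Therefore

$$\|v^2-v_0^2\|\le\|e\|_\infty\|\bar u\|+\|e\|\,\|v-\bar u+v_0\|_\infty\prec\sqrt nh^{5/2}.$$

Since $\psi_i''(0)=2\omega_i'-\omega_i''\epsilon_i$, it follows that $\varrho=(\omega'-\omega''r/2)v_0^2+O_\prec(\sqrt nh^{5/2})$.

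Let $\gamma_*=\mathbf X^T(\omega'gr)$ and $A_*=\mathbf X^T\mathrm{diag}(\omega'r-\omega'g)\mathbf X$. By (B.2),

$$\|A-A_*\|\prec h,\qquad\|\gamma_0-\gamma_*\|\prec\sqrt nh^{3/2},\qquad\|v_0-\mathbf X\gamma_*\|_\infty\prec h^{3/2}.$$

Iterating (B.11) gives

$$\gamma=\gamma_0+A\gamma_0+A_*^2\gamma_*-\mathbf X^T\{(\omega'-\omega''r/2)(\mathbf X\gamma_*)^2\}+O_\prec(\sqrt nh^{5/2}).\tag{B.12}$$

Terms that are odd in $r$ have mean zero. For the others, use

$$E\{(r_i-g_i)(r_j-g_j)g_lr_l\}=-R_{il}K_{jl}-K_{il}R_{jl},\qquad E(g_jr_jg_lr_l)=K_{jl}R_{jl}.$$

The third and fourth terms of (B.12) then produce the double sum in $\Gamma$. This proves the formula for $b$.

Finally, fix any normalized design and let $\epsilon\to0$. Then $\gamma_0=O(\|\epsilon\|^2)$ and $A=O(\|\epsilon\|)$, so (B.12) holds with remainder $O(\|\epsilon\|^5)$. The same calculation identifies $\mathbf X^T\Gamma$ as the Gaussian mean of the quartic Taylor term of $\hat\delta$. That mean is the right side of (B.10). □

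## APPENDIX C. PROOF OF THEOREM 1

*Normalization.* Let $\widehat H,\widehat\Omega$ be the sample versions of $H,\Omega$ at the true $\theta_i$, and put $S=H^{-1/2}\widehat HH^{-1/2}$. Both $H$ and $\Omega$ are comparable to $E(ZZ^T)$, and $\|H^{-1/2}Z\|^2\le Cd$. The matrix Bernstein inequality gives

$$\|S-\mathbf I\|+\|H^{-1/2}(\widehat\Omega-\Omega)H^{-1/2}\|=O_P\big(\sqrt{d\log n/n}\big).\tag{C.1}$$

Condition on the covariates, on the event $\|S-\mathbf I\|\le1/2$, and set

$$x_i=n^{-1/2}S^{-1/2}H^{-1/2}Z_i,\qquad\delta=\sqrt nS^{1/2}H^{1/2}(\beta^{(\mathrm I)}-\beta_0^{(\mathrm I)}),\qquad\epsilon_i=Y_i-\mu(\theta_i).$$

Then (B.1) holds with $h=Cd/n$, and $\sqrt nh^k\le C$ for finite $k$.

*The bias.* Apply Lemma 3 with the following reference noise: zero if $k=1$, the Gaussian noise of Lemma 5 if $k=2$, and the noise of Lemma 4 if $3\le k<\infty$. In each case,

$$b=\sqrt nS^{1/2}H^{1/2}\mathcal B_n+O_\prec(\sqrt h),\qquad\|S^{1/2}H^{1/2}\mathcal B_n\|\le Ch^k.\tag{C.2}$$

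The first relation also holds for $k=\infty$. In case (iii), use Lemmas 3 and 4 with a finite order larger than $1/(2\varepsilon)$ and $\Delta=0$. In case (ii), $\hat\delta=\delta_1$ off a negligible event. Thus $\|b\|=O(1)$ in all cases, and Lemma 2 applies in full.

*The penalty.* Put $\pi=\sqrt nS^{-1/2}H^{-1/2}\lambda W\mathrm{sign}(\beta_0^{(\mathrm I)})$. Then $\|\pi\|\le C\sqrt{ns}\,\lambda w_{\max}$. By Condition 4(a), this is both $O_P(\sqrt s)$ and $o_P(h^{-1/4})$.

On the segment from $\hat\delta$ to $\hat\delta-\pi$, we have $\|\mathbf X\delta\|_\infty\le\|u\|_\infty+\sqrt h\|\pi\|=o_P(\eta)$. So, with probability tending to one, on this segment

$$\|\nabla\Psi-\mathbf I\|\le\|M\|+C\big(\|u\|_\infty+\sqrt h\|\pi\|\big)\,\|\mathbf X^T\mathrm{diag}(1+|\epsilon|)\mathbf X\|.$$

The last norm is $O_P(1)$, by (B.2) applied to $|\epsilon|-E|\epsilon|$. Since $\sqrt h\|\pi\|^2=o_P(1)$, we get $\|\Psi(\hat\delta-\pi)+\pi\|=o_P(1)$. By (B.4), the point $\delta^\pi=\Psi^{-1}(-\pi)$ satisfies

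$$\|\delta^\pi-\hat\delta+\pi\|=o_P(1),\qquad\|\mathbf X\delta^\pi\|_\infty=o_P(\eta),\qquad\|\delta^\pi\|=O_P(\sqrt s).\tag{C.3}$$

In particular, with probability tending to one it solves the unmodified equation. Let $\widetilde\beta$ be the corresponding parameter, with $\widetilde\beta^{(\mathrm{II})}=0$.

*Selection.* Apply Lemma 2 to the rows of $H^{-1/2}S^{-1/2}$, and Bernstein's inequality to their products with $\delta_1$. With (C.3), this gives

$$\|\widetilde\beta-\beta_0\|_\infty=O_P\big(\sqrt{\log(2s)/n}+\sqrt s\,\lambda w_{\max}\big).$$

By Condition 4(b), the relevant slopes have the true signs with probability tending to one. Then $\Psi(\delta^\pi)+\pi=0$ is the optimality condition for $\beta^{(\mathrm I)}$.

For $j>s$, the derivatives of the average loss at $\beta_0$ are uniformly $O_P(\sqrt{\log(p-s)/n})$, by Bernstein's inequality. Moving to $\widetilde\beta$ changes each of them by at most

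$$\frac Cn\sum_i(1+|\epsilon_i|)|x_i^T\delta^\pi|=O_P(\sqrt{s/n}).$$

With probability tending to one, the change is also at most $\rho_n\|\widetilde\beta-\beta_0\|$. By Condition 4(c), all these derivatives are then strictly smaller than $\lambda w_j$ in absolute value.

By convexity, $\widetilde\beta$ minimizes (1). The strict inequalities force every minimizer to have $\beta^{(\mathrm{II})}=0$. The Hessian in $\beta^{(\mathrm I)}$ is positive definite at $\widetilde\beta$, so the minimizer is unique. This proves part (1).

*Normality.* The vector $e=H^{1/2}\Omega^{-1/2}\mathbf c_n$ is bounded. By (C.1), (C.3) and Lemma 2,

$$T_n(\mathbf c_n)=e^T(S^{-1/2}\delta^\pi+S^{1/2}\pi)=e^TS^{-1/2}(\delta_1+b)+o_P(1).$$

Given the covariates, $e^TS^{-1/2}\delta_1$ is a linear form in $\epsilon$ with coefficients $O(\sqrt h)$. Its variance is $e^TS^{-1}H^{-1/2}\widehat\Omega H^{-1/2}S^{-1}e$, which tends to one in probability by (C.1). Lyapunov's theorem and (C.2) prove part (2). □

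## APPENDIX D. PROOF OF THEOREM 2

We find a small design on which (3) is nonzero and then replicate it, in the manner of Neyman and Scott (1948).

*Step 1: one parameter with offsets.* Consider $N$ observations with predictors $\theta_l+x_l\delta$, where $x_l$ and $\delta$ are scalars. Let $\mathcal B$ be the expression (3) for the local solution $\hat\delta$. Put $\Phi(t)=\sum_lx_l\phi_l(x_lt)$, and write $[t^k]$ for a Taylor coefficient at zero. Lagrange inversion gives

$$\frac{\partial_l^{k+1}\hat\delta(0)}{(k+1)!}=\frac{x_l^{k+1}}{k+1}\,[t^k]\Big\{\frac{t\,\omega(\theta_l+x_lt)}{\Phi(t)}\Big\}^{k+1}.\tag{D.1}$$

We claim that $\mathcal B\ne0$ for some choice of the $\theta_l$ and $x_l$.

Suppose first that $k=1$. Put $A=\omega\omega'V$ and $B=\omega'\mu'+\omega\mu''/2$. By (D.1),

$$\Big\{\sum_la(\theta_l)x_l^2\Big\}^3\mathcal B=\sum_{l,j}x_l^3x_j^2\big\{A(\theta_l)a(\theta_j)-B(\theta_l)(\omega^2V)(\theta_j)\big\}.$$

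If this always vanishes for $N=2$, then $A(\theta)a(\theta')=B(\theta)(\omega^2V)(\theta')$ for all $\theta,\theta'$. If $B\equiv0$, this forces $\omega'\equiv0$ and $\mu''\equiv0$. Otherwise $\omega V=c\mu'$ and $A=cB$ for some $c>0$. Then $A=c\omega'\mu'$, so $\mu''\equiv0$ and $\omega V$ is constant. Both conclusions contradict $k=1$.

For $k\ge2$, take $N=2k$ and all $\theta_l=\theta$. Write $\sigma_r=\sum_lx_l^r$, and normalize so that $\sigma_2=V(\theta)$. At distinct nonzero $x_l$, the map $x\mapsto(\sigma_2,\ldots,\sigma_{2k+1})$ has a nonsingular Jacobian of Vandermonde type. So $(\sigma_3,\ldots,\sigma_{2k+1})$ covers an open set. It suffices to show that $\mathcal B$ is a nonzero polynomial in these sums for some $\theta$. Note that $[t^r]\{\Phi(t)/t\}=\omega^{(r)}(\theta)\sigma_{r+2}/r!$.

Let $k=2$. With $K_{ij}=x_ix_j$, the Gaussian part (B.10) equals

$$\tfrac32\omega'\omega''(V\sigma_5-\sigma_3\sigma_4)+3\omega'^3(\sigma_3^3-V\sigma_3\sigma_4).$$

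By (D.1), the other part of $\mathcal B$ equals

$$\kappa_3\big\{(\omega\omega'^2+\tfrac12\omega^2\omega'')\sigma_5-(3\omega^2\omega'^2+\tfrac12\omega^3\omega'')\sigma_3\sigma_4+2\omega^3\omega'^2\sigma_3^3\big\}.$$

Suppose that their sum is the zero polynomial for every $\theta$. Where $V'\ne0$, the coefficient of $\sigma_3^3$ gives $\kappa_3=\frac32VV'$. The coefficient of $\sigma_5$ then becomes $-\frac34\omega\omega'V''$, so $V''=0$ there. Thus $V'V''\equiv0$, and $V'^2$ is constant. It is nonzero because $V$ is not constant. So $V$ is affine and $\kappa_3\equiv\kappa_3^*$, which contradicts $k=2$.

Let $k\ge3$, and choose $\theta$ with $\Delta(\theta)\ne0$. Up to order $k$, the coefficients of $t/\Phi(t)$ involve only $\sigma_3,\ldots,\sigma_{k+2}$. By (D.1), the coefficient of $\sigma_{2k+1}$ in $\mathcal B$ is therefore

$$\frac{\Delta(\theta)}{k+1}[t^k](V+V't)^{-k-1}=\frac{\Delta(\theta)}{k+1}\binom{2k}{k}\frac{(-V')^k}{V^{2k+1}}\ne0.$$

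This proves the claim.

*Step 2: removing the offsets.* Take a basis $t_1,\ldots,t_N$ of $\mathbb R^N$ whose vectors have first coordinate one. Form $2N$ cells with covariates $z_{l0}=(t_l,0)$ and $z_{l1}=(t_l,x_l)$. Let $\gamma_*=(\alpha,0)$, where $t_l^T\alpha=\theta_l$.

If cell $c$ contains $\nu_c$ observations, the estimator depends on the responses only through the cell means. The operator $\sum_{i\in c}\partial_i^r$ acts as $\nu_c^{1-r}\partial_c^r$, where $\partial_c$ differentiates in the cell mean. At true parameter $\gamma$, the last coordinate of (3) is thus a function $\mathcal B(\nu,\gamma)$, defined for all positive real $\nu_c$ and all $\gamma$ near $\gamma_*$. It is continuous, and homogeneous of degree $-k$ in $\nu$.

Take $\nu_{l1}=1$ and $\nu_{l0}=1/\tau$. In terms of the cell scores, the estimating equations are

$$\psi_{l0}+\tau\psi_{l1}=0\quad(l\le N),\qquad\sum_lx_l\psi_{l1}=0.$$

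At $\tau=0$ and noiseless data, their Jacobian is block triangular and invertible. So the solution is smooth in $\tau$ and the cell means there. Every term of (3) that differentiates in a cell $(l,0)$ carries a positive power of $\tau$. Hence, as $\tau\to0$, $\mathcal B(\nu,\gamma_*)$ tends to the nonzero value from Step 1.

By homogeneity, $\mathcal B(\nu_*,\gamma_*)\ne0$ for some positive probability vector $\nu_*$. Fix $\varepsilon>0$ so small that the cell predictors at $\gamma_*\pm\varepsilon\mathbf 1$ lie in $\mathcal I$, and that $\mathcal B(\nu_*,\gamma_*\pm\varepsilon\mathbf 1)$ are nonzero with the same sign.

*Step 3: replication.* Let $m=4^\ell$ be the largest power of four with $m(N+1)\le C_0n^{1-1/(2k)}$. Define

$$\mathsf H=\begin{pmatrix}1&1\\1&-1\end{pmatrix}^{\otimes2\ell},\qquad f=\{(1,1,1,-1)^T\}^{\otimes\ell}.$$

Then $\mathsf H$ is symmetric, $\mathsf H^2=m\mathbf I$ and $\mathsf Hf=\sqrt mf$. Draw a block $j$ uniformly from $\{1,\ldots,m\}$, and independently a cell $c$ from $\nu_*$. Set

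$$Z=(\mathsf He_j)\otimes z_c,\qquad\beta_0^{(\mathrm I)}=e_1\otimes\gamma_*+\varepsilon m^{-1/2}f\otimes\mathbf 1.$$

The first coordinate of $Z$ is one, its entries are bounded, and $E(ZZ^T)=\mathbf I\otimes E(z_cz_c^T)$. In block $j$ the predictor is $z_c^T\gamma_j$, where $\gamma_j=\gamma_*+\varepsilon f_j\mathbf 1$. Add at least two independent random signs as irrelevant covariates, with $\log(p-s)=o(n)$. Then Condition 3 holds with $d=m(N+1)$. For large $n$ we have $\beta_{\min}\ge\varepsilon m^{-1/2}$, and part (1) follows.

The unpenalized oracle equations separate over blocks. Coordinate $N+1$ of $\beta^O$ is the average of the last coordinates of the block estimators. Therefore

$$e_{N+1}^T\mathcal B_n=\frac1m\sum_{j=1}^m\mathcal B(\nu^{(j)},\gamma_j),$$

where $\nu^{(j)}$ lists the cell counts in block $j$. Since $n/m$ grows like a power of $n$, Bernstein's inequality gives $\max_j\|(m/n)\nu^{(j)}-\nu_*\|=o_P(1)$. With probability tending to one, all summands then have the same fixed sign and magnitude at least $c(m/n)^k$.

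Take $\mathbf c_n$ proportional to $\Omega^{1/2}H^{-1}e_{N+1}$, multiplied by that sign. The eigenvalues of $H$ and $\Omega$ are bounded above and below. So, with probability tending to one,

$$\sqrt n\,\mathbf c_n^T\Omega^{-1/2}H\mathcal B_n\ge c'\sqrt n\,(m/n)^k\ge c_0C_0^k,$$

where $c_0$ does not depend on $C_0$. Theorem 1(2) gives part (2). □

## APPENDIX E. PROOF OF THEOREM 3

Write $v_i=V(m_i)$, $g_i=V(y_i)/v_i^2$ and $K_{ij}=z_i^TJ^{-1}z_j$. Since $V$ is affine, the first two derivatives of $(m_i-y_i)/V(m_i)$ in $m_i$ are $g_i$ and $-2V'g_i/v_i$. Differentiating the estimating equation once and twice in $y_i$ gives

$$J\partial_i\beta=\frac{z_i}{v_i},\qquad J\partial_i^2\beta=\frac{2V'}{v_i^2}\Big(\sum_j\frac{z_jg_jK_{ij}^2}{v_j}-\frac{z_iK_{ii}}{v_i}\Big).$$

The first formula and $J=\sum_ig_iz_iz_i^T$ give the second identity of the theorem. Multiply the second formula by $V(y_i)=g_iv_i^2$ and sum over $i$. Since $\sum_ig_iK_{ij}^2=K_{jj}$, the two sums cancel, which gives the first identity. □
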